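# Rank Loss under Block Fading, and the Best Topologies at Every Coherence Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many dimensions a sum of signals occupies when each signal is multiplied by a random $N\times N$ matrix that is redrawn every $T$ slots. The gains are real and i.i.d., with bounded density and finite variance. We show that fixed subspaces of time account for all but $\lfloor T^2/4\rfloor$ lost dimensions per block, whatever the number of users and antennas. We also prove a counterpart for the mutual information of independent, power-limited nonlinear signals.

We apply this to topological interference management with $N$ antennas per node and common block boundaries. For arbitrary codes and every $N$ and $T$, half a degree of freedom (DoF) per antenna is achievable by all users exactly when there is no internal conflict and either $T$ is even or the reduced graph is bipartite. For each topology, the per-antenna DoF region lies within $O(T/N)$ of a multi-letter region that depends on neither $N$ nor the fading law. The error cannot be dropped, even for $T=2$. We also determine the linear symmetric DoF when receivers have at most two interferers and alignment sets are exclusive.

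## I. Introduction

Suppose that $K$ users transmit to one destination, and that every node has $N$ antennas. Each signal is multiplied by a random matrix that stays constant for $T$ slots and is then redrawn. The users know the common block boundaries but not the matrices. We ask when the received signals can overlap, so that they occupy fewer dimensions than were sent. Throughout, the gains are real and i.i.d., with bounded density and finite variance.

This question underlies topological interference management (TIM), in which transmitters know only which links exist [2]. An overlap among interfering signals leaves room for the desired one, and the coherence time $T$ limits which overlaps can be arranged.

Naderializadeh, El Gamal and Avestimehr [1] answered the question for linear signals with $N=T=1$. In that case rank is lost exactly when the users crowd too many dimensions into some set of slots. For $T\ge2$, the natural extension replaces a set of slots by a subspace of $\mathbb R^T$ in each block. This extension is false, because signals can also align along subspaces that move with the channel. The failure is an instance of the gap between commutative and noncommutative rank [11].

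Our main result bounds this effect by $\lfloor T^2/4\rfloor$ dimensions per block, and gives a corresponding bound for nonlinear signals. The linear proof counts incidences, as in the theory of geometric rank [12]. The nonlinear proof counts collisions between codewords, as in the aligned image sets method [6]. It classifies each collision by an ellipsoid in $\mathbb R^T$, whose description length does not grow with the number of antennas.

Several earlier works concern the "best" topologies, those in which every user attains half a DoF. Jafar [2] identified them for long coherence times, using a scheme that needs two slots of constant channel. Multiple antennas were considered in [7]. For $T=1$, Gou et al. [3] gave a sufficient condition, and retransmission and linear schemes were studied in [4] and [1]. Davoodi and Jafar [5] then proved the condition of [3] necessary for arbitrary codes when $N=T=1$. Block fading with full channel knowledge was studied for linear schemes in [10].

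We first approximate the per-antenna DoF region of every topology to within $O(T/N)$, with a constant depending only on $K$. We then identify the best topologies exactly, for arbitrary codes and all $N$ and $T$. The answer depends on the parity of $T$, so a slower channel can have fewer DoF. To reach a single antenna, we apply the main result to many stacked copies of one code.

Next we determine the linear symmetric DoF of the networks with exclusive alignment sets introduced in [1], for all $N$ and $T$. Finally, we give a network with $T=2$ whose DoF region does not scale in proportion to the number of antennas. Such scaling has been conjectured for networks with full channel knowledge [8], [9]. Its analogue for TIM is therefore false, although it holds up to an additive constant.

## II. Problem Formulation and Main Result

Consider $L$ blocks of $T$ slots. A *signal* is a sequence $x=(x(1),\dots,x(L))$ of real $N\times T$ matrices, so signals form a space of dimension $n=NLT$. The channel of user $i$ acts by
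$$(\Lambda_ix)(b)=G_i(b)\,x(b).$$
All entries of the $N\times N$ matrices $G_i(b)$ are i.i.d., with bounded density and finite variance.

**Notation.** Put $\kappa=\lfloor T^2/4\rfloor$. Norms are Euclidean, logarithms are natural, and $\preceq$ is the positive semidefinite order, applied blockwise. Constants written $C$ or $O(\cdot)$ may depend on $K,N,T$ and the fading law, but not on $L$ or the power $P$. Constants written $C_K$ or $c_K$ are positive and depend only on $K$.

For a sequence $W$ of subspaces $W(b)\subseteq\mathbb R^T$, let $\mathcal S_W$ consist of the signals whose rows in block $b$ lie in $W(b)$. For $N=T=1$ these are the sparse subspaces of [1].

**Theorem 1.** *For subspaces $V_1,\dots,V_K$ of signals, let*
$$R=\min_W\Big\{\dim\mathcal S_W+\sum_{i=1}^K\big(\dim V_i-\dim(V_i\cap\mathcal S_W)\big)\Big\}.$$
*Then, almost surely,*
$$R-\kappa L\le\dim\sum_{i=1}^K\Lambda_iV_i\le R.$$

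For nonlinear signals, ellipsoids take the place of subspaces. Fix $P\ge16$. A *shape* is a sequence $\Sigma$ of symmetric $T\times T$ matrices with $I\preceq\Sigma(b)\preceq PI$. Its log-volume and its quantizer are
$$v(\Sigma)=\frac N2\sum_b\log\det\Sigma(b),\qquad [x]_\Sigma=\big(\lfloor x(b)\Sigma(b)^{-1/2}\rfloor\big)_{b}\in\mathbb Z^n,$$
with rounding done entrywise. If $\Sigma(b)$ equals $P$ on $W(b)$ and $1$ on its orthogonal complement, then $v(\Sigma)=\dim\mathcal S_W\cdot\log\sqrt P$. The quantizer then plays the role of reduction modulo $\mathcal S_W$.

An *input* is a finite-valued random signal with $\|X\|^2\le nP$.

**Theorem 2.** *Let $X=(X_1,\dots,X_K)$ be independent inputs and let $Y=\sum_i\Lambda_iX_i+Z$, where $Z$ is standard Gaussian and $X,\Lambda,Z$ are independent.*

*(a) Let $Q$ be finite-valued, with $(Q,X)$ independent of $(\Lambda,Z)$. For every shape $\Sigma$ determined by $Q$,*
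$$I(X;Y|\Lambda)\le \mathbb E\,v(\Sigma)+\sum_iH([X_i]_\Sigma\,|\,Q)+H(Q)+O(L).$$
*This part needs only that the gains have bounded second moments.*

*(b) There is a shape $\Sigma^*$ determined by $X$ such that $H(\Sigma^*)\le\Delta$ and*
$$I(X;Y|\Lambda)\ge \mathbb E\,v(\Sigma^*)+\sum_iH([X_i]_{\Sigma^*}\,|\,\Sigma^*)-\Delta,$$
*where $\Delta=L\big(\kappa\log\sqrt P+O(\log\log P)\big)$.*

**Example 1.** Let $L=1$ and $T=2k+1\le N$. Let $V_1$ consist of the skew-symmetric $T\times T$ matrices, padded with zero rows. Let $V_2$ consist of the signals whose last $k$ rows vanish. If $\dim W=w$, then
$$\sum_i\dim(V_i\cap\mathcal S_W)-\dim\mathcal S_W=\binom w2-kw\le0,$$
so $R=\dim V_1+\dim V_2$. However, $G_1x\in G_2V_2$ whenever the last $k$ rows of $G_2^{-1}G_1x$ vanish. This holds on a subspace of $V_1$ of dimension at least $\binom{k+1}2=\kappa/2$. Taking direct sums over blocks shows that the error in Theorem 1 is sharp within a factor of two for odd $T\le N$.

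**Example 2.** Let $N=1$, $T=2$ and $L=3$, with block indices modulo 3. Two users send three symbols each:
$$x_1(b)=(u_b,u_{b-1}),\qquad x_2(b)=(u'_{b-1},u'_b).$$
Write $(y_b,y'_b)$ for the received block divided by $G_1(b)$, and put $\lambda_b=G_2(b)/G_1(b)$. Substitution gives
$$\sum_b(\lambda_{b-1}y_b-\lambda_{b+1}y'_b)=0. \tag{1}$$
The six symbols thus occupy at most five dimensions, and the free direction depends on the channel.

**Remark 1.** For $T=1$ we have $\kappa=0$, and for $N=T=1$ Theorem 1 is equivalent to [1, Theorem 1]. In general, the error is at most a fraction $T/(4N)$ of the signal space.

## III. Proof of the Main Result

Step 1 proves Theorem 1. Steps 2–4 prove Theorem 2(b). Step 5 proves Theorem 2(a) and two comparison inequalities needed later.

### A. Step 1: Counting Incidences

Every $\Lambda_i$ maps $\mathcal S_W$ into itself, which gives the upper bound.

For the lower bound, put $\tau=\sum_i\dim V_i-R$ and $e=KLN^2$. Let $\Omega$ be the real algebraic set of pairs $(x,\Lambda)$ with $x\in\bigoplus_iV_i$ and $\sum_i\Lambda_ix_i=0$. Given $x$, let $W(b)$ be the span of all rows of $x_1(b),\dots,x_K(b)$. The equation imposes exactly $\dim\mathcal S_W$ independent linear conditions on the $e$ gains.

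Fix the dimensions of the $W(b)$. Then $W$ ranges over a product of Grassmannians of dimension at most $\kappa L$. For each $W$, the tuple $x$ lies in a space of dimension at most $\dim\mathcal S_W+\tau$. Hence $\dim\Omega\le\kappa L+\tau+e$.

The kernel of $x\mapsto\sum_i\Lambda_ix_i$ has its minimum dimension $k$ for almost all $\Lambda$, and $\dim\Omega\ge e+k$. Thus $k\le\tau+\kappa L$. ∎

### B. Step 2: A Net of Shapes

**Lemma 1.** *There is a set of at most $C(\log P)^TP^{\kappa/2}$ matrices between $I$ and $PI$ such that every $A$ between $I$ and $PI$ satisfies $C^{-1}A\preceq\Sigma\preceq CA$ for some member $\Sigma$. Here $C$ depends only on $T$.*

*Proof.* After a permutation of coordinates, Cholesky factorization with diagonal pivoting gives $A=UDU^{\mathsf T}$. Here $U$ is unit lower triangular with entries in $[-1,1]$, and $D$ is diagonal with entries $P\ge d_1\ge\dots\ge d_T\ge1$. Round each $d_k$ down to a power of two. This changes $A$ by a factor of at most two.

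Choose a strictly lower triangular $E$, with $|E_{lk}|\le\sqrt{d_l/d_k}$, such that each entry $(l,k)$ of $\tilde U=U(I+E)$ below the diagonal is a multiple of $\sqrt{d_l/d_k}$. This can be done in each column in order of increasing $l$. Then
$$\tilde UD^{1/2}=UD^{1/2}(I+D^{-1/2}ED^{1/2}).$$
The last factor is unit triangular with entries in $[-1,1]$, so it and its inverse are bounded. Hence $\tilde UD\tilde U^{\mathsf T}$ is within a constant factor of $A$.

There are $O((\log P)^T)$ choices of the permutation and $D$. The entries of $\tilde U$ are at most $T$ in magnitude, so it has $O(\prod_{k<l}\sqrt{d_k/d_l})$ choices. Moreover,
$$\prod_{k<l}\frac{d_k}{d_l}=\prod_{r<T}\Big(\frac{d_r}{d_{r+1}}\Big)^{r(T-r)}\le P^\kappa.$$
Keep one matrix $A$ for each outcome of the rounding. ∎

Let $\mathcal N$ be the set of shapes with every block in this net. Then $\log|\mathcal N|\le L(\kappa\log\sqrt P+O(\log\log P))$.

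### C. Step 3: The Probability of a Collision

**Lemma 2.** *For a fixed $KN\times T$ matrix $D$ and an $N\times KN$ matrix $G$ of gains,*
$$\mathbb E\,e^{-\|GD\|^2/8}\le C\det(I+D^{\mathsf T}D)^{-N/2}.$$

*Proof.* The determinant is the sum of the squares of all minors of $D$, including the empty minor $1$. Let $D_{J,J'}$ give a minor of largest magnitude. Take a row $g$ of $G$ and condition on its entries outside $J$. The vector $(gD)_{J'}$ then has density at most $C/|\det D_{J,J'}|$. Integrate the Gaussian function against this density and multiply over the independent rows. ∎

Take two values $x,x'$ of $X$, and stack the differences $x_i(b)-x'_i(b)$ into $D(b)$. Cap the eigenvalues of $I+D(b)^{\mathsf T}D(b)$ at $P$, and let $\Sigma\in\mathcal N$ approximate the result as in Lemma 1. Then
$$\prod_b\det(I+D(b)^{\mathsf T}D(b))^{-N/2}\le e^{-v(\Sigma)+O(L)}.$$
By the energy constraint, we also have
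$$\sum_b\|D(b)\Sigma(b)^{-1/2}\|^2\le C\sum_b\big(T+\|D(b)\|^2/P\big)=O(L).$$
Consequently $\sum_i\|[x_i]_\Sigma-[x'_i]_\Sigma\|^2=O(L)$. Lemma 2 now yields
$$\mathbb E\,e^{-\|\sum_i\Lambda_i(x_i-x'_i)\|^2/8}\le e^{O(L)}\sum_{\Sigma\in\mathcal N}e^{-v(\Sigma)}\prod_ie^{-\|[x_i]_\Sigma-[x'_i]_\Sigma\|^2}. \tag{2}$$

### D. Step 4: From Collisions to Mutual Information

We use the Bhattacharyya bound of [13]. If $U$ is a finite-valued random vector and $U'$ is an independent copy, then
$$I(U;U+Z)\ge-\mathbb E_U\log\mathbb E_{U'}e^{-\|U-U'\|^2/8}.$$
Define
$$\imath_{i,\Sigma}(x)=-\log\mathbb E\,e^{-\|[x]_\Sigma-[X_i]_\Sigma\|^2}.$$
Apply the bound for each $\Lambda$, move the average over $\Lambda$ inside the logarithm by Jensen's inequality, and use (2). Since the inputs are independent,
$$I(X;Y|\Lambda)\ge\mathbb E\min_{\Sigma\in\mathcal N}\Big\{v(\Sigma)+\sum_i\imath_{i,\Sigma}(X_i)\Big\}-\log|\mathcal N|-O(L). \tag{3}$$

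Let $\Sigma^*$ attain the minimum, so that $H(\Sigma^*)\le\log|\mathcal N|$. For each $\Sigma$, the function $e^{-\imath_{i,\Sigma}}$ depends only on $[x]_\Sigma\in\mathbb Z^n$. Its total mass on $\mathbb Z^n$ is $(\sum_{z\in\mathbb Z}e^{-z^2})^n\le2^n$. Gibbs' inequality, conditioned on $\Sigma^*$, gives
$$\mathbb E\,\imath_{i,\Sigma^*}(X_i)\ge H([X_i]_{\Sigma^*}|\Sigma^*)-n\log2. \tag{4}$$
Together, (3) and (4) prove Theorem 2(b). ∎

### E. Step 5: Volume Bounds

For part (a), start from
$$I(X;Y|\Lambda)\le H(Q)+\sum_iH([X_i]_\Sigma|Q)+I\big(X;Y\,\big|\,\Lambda,Q,([X_i]_\Sigma)_i\big).$$
Under the last conditioning, $Y(b)\Sigma(b)^{-1/2}$ is a known matrix plus
$$\sum_iG_i(b)E_i(b)+Z(b)\Sigma(b)^{-1/2},$$
where the rounding errors $E_i(b)$ have entries in $[0,1)$. This residual has bounded second moments. The conditional differential entropy of $Y$ is therefore at most $\mathbb E\,v(\Sigma)+O(L)$, which proves (a). ∎

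Write $\Sigma_1\vee\dots\vee\Sigma_r$ for the arithmetic mean of shapes. It is the analogue of a sum of subspaces. Regrouping a bounded number of terms changes it only by a bounded factor.

**Lemma 3.** *For an input $X$ and shapes $\Sigma,\Sigma',\Sigma_0$ determined by $Q$,*
$$H([X]_{\Sigma'}\,|\,[X]_\Sigma,Q)\le\mathbb E\big[v(\Sigma\vee\Sigma')-v(\Sigma')\big]+O(L). \tag{5}$$
*If $\Sigma_0\preceq C\Sigma$ and $\Sigma_0\preceq C\Sigma'$, then also*
$$H([X]_{\Sigma_0}\,|\,[X]_\Sigma,[X]_{\Sigma'},Q)\le\mathbb E\big[v(\Sigma)+v(\Sigma')-v(\Sigma\vee\Sigma')-v(\Sigma_0)\big]+O(L). \tag{6}$$

*Proof.* Consider one row of one block. Its $\Sigma$-cell lies in a translate of $\{z\Sigma^{1/2}:\|z\|\le\sqrt T\}$. The $\Sigma'$-cells meeting this ellipsoid each have volume $\sqrt{\det\Sigma'}$, and they all lie in an ellipsoid of volume $C\sqrt{\det(\Sigma\vee\Sigma')}$. Counting them proves (5).

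The intersection of a $\Sigma$-cell and a $\Sigma'$-cell lies in the corresponding ellipsoid for $\Gamma=2(\Sigma^{-1}+\Sigma'^{-1})^{-1}$. We have $\Sigma_0\preceq C\Gamma$ and $\det\Gamma=\det\Sigma\det\Sigma'/\det(\Sigma\vee\Sigma')$. The same count proves (6). ∎

We note two consequences. If $\Sigma\preceq C\Sigma'$, then $[X]_\Sigma$ determines $[X]_{\Sigma'}$ up to entropy $O(L)$. Also, $\det(\Sigma\vee\Sigma')\le\det\Sigma\det\Sigma'$ in every block, because $\Gamma\succeq I$.

## IV. Application to Topological Interference Management

### A. System Model and Problem Overview

There are $K$ transmitter–receiver pairs with independent messages. Receiver $j$ has a set $I_j\subseteq[K]\setminus\{j\}$ of interferers and observes
$$Y_j=\Lambda_{jj}X_j+\sum_{i\in I_j}\Lambda_{ji}X_i+Z_j.$$
The links fade independently as in Section II. Receivers know their gains. Transmitters know only the topology, the fading law and the block boundaries. Codewords have energy at most $nP$.

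We measure DoF *per antenna*. Let $\mathcal D_{N,T}$ be the closure of the set of $d$ for which the rates $d_jN\log\sqrt P$ per slot are achievable for all large $P$. Let $d_{\rm sym}$ be the largest $d$ with $(d,\dots,d)\in\mathcal D_{N,T}$.

A *linear scheme* is a choice of subspaces with $\Lambda_{jj}V_j\cap\sum_{i\in I_j}\Lambda_{ji}V_i=0$ almost surely for all $j$. It achieves $d_j=\dim V_j/n$ by zero-forcing. Write $d^{\rm lin}_{\rm sym}$ for the supremum of the symmetric DoF of linear schemes.

For the converses, fix $d\in\mathcal D_{N,T}$ and reliable codes approaching it. Below, $o(1)$ refers to $P\to\infty$, with long enough codes at each $P$. Define
$$f(S)=\frac{I\big(X_S;\sum_{i\in S}\Lambda_iX_i+Z\,\big|\,\Lambda\big)}{n\log\sqrt P}\le1+o(1).$$
The increment $f(S\cup j)-f(S)$ is the normalized information about $X_j$ when the users in $S$ act as noise. It is nonnegative and decreases as $S$ grows. Thus $f$ is monotone and submodular (see [14]), also when $S$ contains independent copies of users. Fano's inequality gives
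$$f(S\cup j)-f(S)\ge d_j-o(1)\qquad\text{for }S\subseteq I_j. \tag{7}$$

Let $\Sigma_S$ be the shape from Theorem 2(b) for the users in $S$, and let $Q=(\Sigma_S)_{S\subseteq[K]}$. For shapes determined by $Q$, put
$$\nu(\Sigma)=\frac{\mathbb E\,v(\Sigma)}{n\log\sqrt P},\qquad h_i(\Sigma)=\frac{H([X_i]_\Sigma|Q)}{n\log\sqrt P}. \tag{8}$$
Write $a\lesssim b$ for $a\le b+C_K\kappa/(NT)+o(1)$, and $a\approx b$ when both directions hold. Theorem 2 gives
$$f(S)\lesssim\nu(\Sigma)+\sum_{i\in S}h_i(\Sigma)\quad\text{for every }\Sigma,\text{ with }\approx\text{ for }\Sigma=\Sigma_S. \tag{9}$$

To expose the arithmetic of $T$, choose a block $b$ and a number $s\in(0,1)$ uniformly, independently of each other and of $Q$. Let $w(\Sigma)$ count the eigenvalues of $\Sigma(b)$ above $P^s$. Then
$$T\nu(\Sigma)=\mathbb E\,w(\Sigma),\qquad w(\Sigma_1\vee\dots\vee\Sigma_r)\le\min\Big(T,\sum_aw(\Sigma_a)\Big). \tag{10}$$
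The inequality holds because $\Sigma_a(b)$ is at most $P^sI$ plus a positive semidefinite matrix of rank $w(\Sigma_a)$.

Finally, if $gT$ is odd and $w_1,\dots,w_g$ are integers indexed cyclically, then
$$\sum_j\big(\min(T,w_{j-1}+w_j)-w_{j-1}\big)\le\frac{gT-1}2. \tag{11}$$
Indeed, the left side is an integer bounded above by both $\sum_jw_j$ and $gT-\sum_jw_j$.

### B. Approximating the DoF Region of an Arbitrary Topology

A *design* at power $P$ consists of a finite-valued $Q$ and inputs that are conditionally independent given $Q$. It may use any common number of antennas and blocks. Define $\nu$ and $h_i$ by (8), using the design's own dimensions, and let
$$\rho(S)=\inf_\Sigma\Big\{\nu(\Sigma)+\sum_{i\in S}h_i(\Sigma)\Big\}.$$
Let $\mathcal R_T$ be the closure of the set of $d\ge0$ such that, for all large $P$, some design has $d_j\le\rho(I_j\cup j)-\rho(I_j)$ for every $j$. This description is multi-letter, but it involves neither $N$ nor the fading law.

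**Theorem 3.** *For every topology, $N$ and $T$, we have $\mathcal R_T\subseteq\mathcal D_{N,T}$. Every point of $\mathcal D_{N,T}$ is within $C_K\kappa/(NT)$, in each coordinate, of a point of $\mathcal R_T$.*

*Proof.* The quantities (8) depend only on the conditional law of each separate input given $Q$. A code therefore gives a design, by making these laws conditionally independent. By (9), this design has $\rho\approx f$, and (7) proves the second assertion. The first is proved in Appendix A. ∎

### C. Identifying the Best Topologies

We use the terminology of [2], [3], [5]. Join two users if both belong to some $I_j$. The connected components are the *alignment sets*. Users $i$ and $j$ *conflict* if $i\in I_j$, and the conflict is *internal* if they lie in the same alignment set. The *reduced graph* has as vertices the alignment sets with at least two users. Two of them are adjacent if some of their members conflict.

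**Theorem 4.** *For arbitrary codes and every $N,T\ge1$, we have $d_{\rm sym}\ge\frac12$ if and only if*

1. *there is no internal conflict, and*
2. *$T$ is even or the reduced graph is bipartite.*

*When these conditions hold, a linear scheme suffices. Otherwise $d_{\rm sym}\le\frac12-c_KT^{-3}$.*

For small $N$, the error in (9) is too large to prove this directly. The next lemma reduces the error when alignment is nearly perfect.

**Lemma 4.** *Let $\mathcal A_1,\dots,\mathcal A_r$ be disjoint sets of at least two users. Suppose that $f(i)\ge d-o(1)$ for all their members and $f(\mathcal A_a)\le d+\epsilon+o(1)$ for all $a$, where $\epsilon\ge0$. For each fixed integer $m\ge1$, there are jointly distributed integers $w_a\in\{0,\dots,T\}$ such that*
$$\mathbb E\,w_a\le T(d+\theta),\qquad\mathbb E\min\Big(T,\sum_{a\in S}w_a\Big)\ge T\Big(f\big(\textstyle\bigcup_{a\in S}\mathcal A_a\big)-\theta\Big)$$
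*for all $S\subseteq[r]$, where $\theta=C_K(m\epsilon+T/m)+o(1)$.*

*Proof.* Let $i\ne i'$ belong to $\mathcal A_a$. Adding a fresh copy of $i$ to a collection containing $\mathcal A_a$ raises $f$ by at most $f(\{i,i'\})-f(i')\le\epsilon+o(1)$. Thus $m$ copies of $\mathcal A_a$ have $f\le d+mK\epsilon+o(1)$.

Stack the $m$ copies of each user into an input with $mN$ antennas, and send those from $\mathcal A_a$ through full $mN\times mN$ fading matrices. The output splits into $m$ groups of $N$ antennas, which are independent given the inputs and gains. Each group sees $m$ copies of $\mathcal A_a$ through the original channel. The normalized mutual information is therefore again at most $d+mK\epsilon+o(1)$.

Apply Theorem 2(b) to obtain shapes $\Sigma_a$. Let $Q$ list them, and define (8) for the stacked inputs. Allowing the constant in $\theta$ to grow from line to line, we have
$$\nu(\Sigma_a)+\sum_{i\in\mathcal A_a}h_i(\Sigma_a)\le d+\theta.$$

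Now apply Theorem 2(a) to block-diagonal gains, which run $m$ independent copies of the original channel in parallel. For every set $U$ of users and every shape determined by $Q$, this gives
$$f(U)\le\nu(\Sigma)+\sum_{i\in U}h_i(\Sigma)+\theta.$$
Take $U=\{i'\}$ and $\Sigma=\Sigma_a$. Comparing the two displays shows that $h_i(\Sigma_a)\le\theta$ for every $i\in\mathcal A_a$. The first display also gives $\nu(\Sigma_a)\le d+\theta$.

Finally take $U=\bigcup_{a\in S}\mathcal A_a$ and $\Sigma=\bigvee_{a\in S}\Sigma_a$. Lemma 3 gives $f(U)\le\nu(\Sigma)+\theta$. By (10), the integers $w_a=w(\Sigma_a)$ have the required properties. ∎

*Proof of Theorem 4.* We begin with the converse. Suppose that $d=\frac12-\epsilon$ is achievable, with $\epsilon\ge0$. By (7), each user has $f\ge d-o(1)$, and two users in a common $I_j$ have $f\le d+2\epsilon+o(1)$. Adding users along a spanning tree gives $f(\mathcal A)\le d+2K\epsilon+o(1)$ for every alignment set with at least two users.

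Two conflicting users have $f\ge2d-o(1)$. An internal conflict therefore forces $\epsilon\ge c_K$.

Suppose instead that $T$ is odd and that the reduced graph has an odd cycle of length $g\le K$. Apply Lemma 4 to the sets on this cycle and take expectations in (11). This gives $gT(d-2\theta)\le(gT-1)/2$, and hence
$$\frac1{2gT}\le C_K\Big(m\epsilon+\frac Tm\Big).$$
Choosing $m$ to be a large multiple of $T^2$, depending only on $K$, yields $\epsilon\ge c_KT^{-3}$.

For achievability we use the schemes of [2] and [3] on each antenna. Each alignment set is assigned a vector in $\mathbb R^2$, along which its users send over two slots.

If $T$ is even, take both slots in one block and use pairwise independent vectors. All interference at a receiver then lies along one vector, which differs from the desired one.

If the reduced graph is bipartite, take the slots in different blocks. Its two colour classes use $(1,0)$ and $(0,1)$, and singleton sets use $(1,1)$. Interference from a vertex of the reduced graph leaves a clean slot in which the desired user is active. A singleton interferer is the only interferer at its receiver, and the resulting $2N\times2N$ system is almost surely invertible. ∎

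Parity is the first of infinitely many divisibility conditions.

**Corollary 1.** *For every $q\ge2$ there is a topology such that, for every $N$ and for arbitrary codes, $d_{\rm sym}=1/q$ if $q$ divides $T$, and $d_{\rm sym}<1/q$ otherwise.*

*Proof.* The users are the ordered pairs $(a,a')$ of distinct elements of $\{0,\dots,q\}$. Let $\mathcal A_a$ contain those with first entry $a$. Receiver $(a,a')$ hears all groups except $\mathcal A_a$ and $\mathcal A_{a'}$.

Fix $a\ne a'$. Start from $\mathcal A_a$ and add the $q-1$ users $(a'',a')$ with $a''\notin\{a,a'\}$. By (7), $f(\mathcal A_a)+(q-1)d\le1+o(1)$, so $d\le1/q$. If $q$ divides $T$, equality is achieved by assigning the groups $q+1$ vectors in general position in $\mathbb R^q$.

Conversely, let $d=1/q$. Then Lemma 4 applies with $\epsilon=0$, and any $q$ groups have $f\ge1-o(1)$. Since $|T-x|=T+x-2\min(T,x)$,
$$\mathbb E\Big|T-\sum_{a\ne a'}w_a\Big|\le(q+2)T\theta\qquad\text{for every }a'.$$
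For large $m$ and $P$, some outcome makes all $q+1$ integer sums equal to $T$. The $w_a$ are then equal, so $q$ divides $T$. ∎

### D. Network Topologies with Exclusive Alignment Sets

Consider the class introduced in [1]: every $|I_j|\le2$, and each $I_j$ of size two is disjoint from all other $I_k$. Assume that there is at least one interfering link. Write $\phi(i)=j$ when $i\in I_j$ and $|I_j|=2$. The graph with edges $i\to\phi(i)$ has out-degree at most one, so each component contains at most one cycle, and that cycle is directed. Let $g$ be the length of a shortest odd cycle, if there is one.

**Theorem 5.** *For a topology in this class and any $N$, if $T$ is even or there is no odd cycle, then $d_{\rm sym}=d^{\rm lin}_{\rm sym}=\frac12$. Otherwise*
$$d^{\rm lin}_{\rm sym}=\frac12-\frac1{6gT},\qquad 0\le d_{\rm sym}-d^{\rm lin}_{\rm sym}\le\frac{C_K\kappa}{NT}.$$

**Remark 2.** For $N=T=1$, this value meets the outer bound of [5]. It agrees with [1, Theorem 5] when $g=3$. For longer odd cycles, the chromatic number in that theorem must be replaced by the fractional chromatic number. For example, $g=5$ allows $7/15>4/9$.

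*Proof.* Any conflict gives $d_{\rm sym}\le\frac12$ by (7). The class has no internal conflicts, and its reduced graph is isomorphic to a subgraph of the graph of $\phi$. The first assertion thus follows from Theorem 4. Now let $gT$ be odd, and label a shortest odd cycle so that $I_j=\{j-1,j'\}$.

*Linear converse.* We may assume that every $\dim V_i=dn$. At receiver $j$, fix invertible gains for which decoding succeeds and the interference map $A(x,x')=\Lambda x+\Lambda'x'$ has maximum rank. Its kernel has dimension at least $(3d-1)n$ and projects injectively to $V_{j-1}$. Let $W_j(b)$ be spanned by the rows of $x(b)$ over all $(x,x')\in\ker A$.

For the map $\tilde A$ given by any other gains, we have $\tilde A(\ker A)\subseteq\operatorname{im}A$. Otherwise $A+t\tilde A$ would have larger rank for small $t\ne0$, an observation going back to Flanders [15]. Hence $\mathcal S_{W_j}\subseteq\operatorname{im}A$; compare [1, Lemma 7]. It follows that
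$$V_j\cap\mathcal S_{W_j}=0,\qquad\dim(V_{j-1}\cap\mathcal S_{W_j})\ge(3d-1)n.$$
Thus $\dim(\mathcal S_{W_{j-1}}+\mathcal S_{W_j})-\dim\mathcal S_{W_{j-1}}\ge(3d-1)n$. Summing over the cycle and applying (11) in each block gives $3d-1\le\frac12-\frac1{2gT}$.

*General converse.* Put $\Sigma_j=\Sigma_{I_j}$. From (7) and (9),
$$h_j(\Sigma_j)\gtrsim d,\qquad \nu(\Sigma_j)+h_{j'}(\Sigma_j)\gtrsim d,\qquad \nu(\Sigma_j)+h_{j-1}(\Sigma_j)+h_{j'}(\Sigma_j)\lesssim1-d.$$
So $h_{j-1}(\Sigma_j)\lesssim1-2d$, while $h_{j-1}(\Sigma_{j-1})\gtrsim d$. By (5),
$$3d-1\lesssim\nu(\Sigma_{j-1}\vee\Sigma_j)-\nu(\Sigma_{j-1}).$$
Sum over the cycle and use (10) and (11).

*Achievability.* Let $L=6g$, $\tau=\frac12-\frac1{2gT}$ and $d=(1+\tau)/3$. The undirected graph of $\phi$ has a homomorphism $j\mapsto r_j$ to the $g$-cycle. Split the first $T-1$ slots of each block into pairs. Let $W_j(b)$ be spanned by the vector $(1,j)$ in each pair, together with the last slot when $b\in\{r_j,r_j+2,\dots,r_j+g-3\}$ modulo $g$. Then $\dim\mathcal S_{W_j}=\tau n$ and $\mathcal S_{W_j}\cap\mathcal S_{W_{\phi(j)}}=0$.

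Let $V_i$ be $\mathcal S_{W_{\phi(i)}}$ plus a generic subspace of dimension $(d-\tau)n$. If $\phi(i)$ is undefined, let $V_i$ be generic of dimension $dn$.

At a receiver with two interferers, both contain $\mathcal S_{W_j}$, and the distinct summands have total dimension $(3d-\tau)n=n$. A lone interferer is generic, and the total is then $2dn\le n$. In both cases the sum is direct when all gains are identity matrices. It is therefore direct almost surely. ∎

### E. A Network Whose DoF Do Not Scale with the Antennas

We now show that the error in Theorem 3 cannot be dropped. The network has users $0,1,2$ and nine pairs of users $A_c,B_c,F_c$, where the *class* $c$ is taken modulo 3. Let $\mathcal E$ be the set of the six pairs $A_c,B_c$.

| Receiver | Interferers |
|---|---|
| first user of $A_c$, $B_c$, $F_c$ | respectively $B_c$, $F_c$, $A_c$, and all pairs of the other classes |
| second user of $A_c$ | user 1 and $\mathcal E\setminus\{A_c,B_{c+1}\}$ |
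| second user of $B_c$ | user 2 and $\mathcal E\setminus\{B_c,A_{c+1}\}$ |
| second user of $F_c$ | none |
| 1 | $B_1,B_2,B_3$ |
| 2 | $A_1,A_2,A_3$ |
| 0 | users 1 and 2 |

**Theorem 6.** *In this 21-user network, let $T=2$, let $d_1=d_2=\frac12$, and give every paired user $\frac16$. For $N=1$, a linear scheme also gives $d_0=\frac16$. For every $N$ and arbitrary codes, $d_0\le C_0/N$, where $C_0$ is an absolute constant.*

Thus, when the other users scale their rates with $N$, the total DoF $Nd_0$ of user 0 remain bounded.

*Proof.* For $N=1$, use three blocks. The users of $A_c$, $B_c$ and $F_c$ send in block $c$ along $(1,0)$, $(0,1)$ and $(1,1)$, respectively. Users 1 and 2 follow Example 2. User 0 sends in the first slot of block 1.

In its own block, each first user sees interference along a single vector different from its own. The second user of $A_c$ reads $u_c$ in block $c+1$ and cancels it in block $c$. The second user of $B_c$ does the same with $u'_c$. Receivers 1 and 2 each have three clean slots containing all their symbols. Receiver 0 applies (1), which removes the interference and keeps its own symbol.

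The converse is proved in Appendix B. ∎

## V. Conclusion

Under i.i.d. real block fading, fixed subspaces of time explain rank loss up to $\lfloor T^2/4\rfloor$ dimensions per block, and ellipsoids play the same role for nonlinear signals. This identifies the best topologies at every coherence time. It also shows that the DoF region scales with the number of antennas up to an additive constant, which can be nonzero.

The exact DoF region of an arbitrary topology for fixed $N$ and $T\ge2$ is not determined here. Nor is the order of the loss in Theorem 4 when only condition 2 fails. We prove that it is at least $c_KT^{-3}$, and discarding one slot per block shows that it is at most $1/(2T)$.

## Appendix A: Achievability in Theorem 3

Fix a design with $M$ antennas and $L$ blocks. The infimum defining $\rho$ separates over the values of $Q$. By time sharing, we may therefore assume that $Q$ is constant. Constants in this appendix do not depend on $M,L,m$ or $P$.

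Let $m$ be a multiple of $N$, and put $M'=mM$ and $n'=M'LT$. Stack $m$ independent copies $X_i^{(1)},\dots,X_i^{(m)}$ into $U_i$. Draw independent $M'\times M'$ matrices $\Theta_i(b)$ with i.i.d. $\mathcal N(0,1/M')$ entries, known to all nodes. User $i$ sends the rows of $\Theta_i(b)U_i(b)$, $N$ at a time, in $M'/N$ separate fading blocks. Its mean energy is at most $n'P$.

Let $\mathcal I(S)$ be the mutual information between $U_S$ and the noisy sum of the users in $S$, given $\Theta$ and the gains. Random coding, with $\Theta$ as a time-sharing variable and interference treated as noise, achieves $\mathcal I(I_j\cup j)-\mathcal I(I_j)$ nats per use of this construction. It suffices to show that, for large $m$,
$$\mathcal I(S)=n'\rho(S)\log\sqrt P+O(n').$$

The upper bound follows as in Step 5. The rounding errors have entries in $[0,1)$, so after multiplication by $\Theta_i(b)$ their entries have second moment at most one.

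For the lower bound, fix the gains and two values of $U_S$ with differences $D_i(b)$. Put $\Gamma_i(b)=D_i(b)^{\mathsf T}D_i(b)/M'$. Over the randomness of $\Theta$, the received differences in distinct fading blocks are independent centred Gaussian vectors. In a fading block used for $b$, the covariance is
$$\sum_{i\in S}G_iG_i^{\mathsf T}\otimes\Gamma_i(b)\succeq\sigma^2I_N\otimes\sum_{i\in S}\Gamma_i(b),$$
where $\sigma$ is the minimum of $1$ and the singular values of these $G_i$. The mean of $e^{-\|\cdot\|^2/8}$ in that block is therefore at most
$$(2/\sigma)^{NT}\det\Big(I+\sum_{i\in S}\Gamma_i(b)\Big)^{-N/2}.$$
We have $\mathbb E\log(1/\sigma)<\infty$. Indeed, the distance from a row of $G_i$ to the span of the other rows has bounded density, so $\Pr(\sigma<t)\le Ct$.

Repeat Steps 3 and 4, approximating $I+\sum_i\Gamma_i(b)$ after capping at $P$. Move only the average over $\Theta$ inside the logarithm. The squared distance between the quantized inputs is $O(n')$, and we obtain
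$$\mathcal I(S)\ge\mathbb E\min_{\Sigma\in\mathcal N}\sum_{k=1}^m\Big(v(\Sigma)+\sum_{i\in S}\imath_{i,\Sigma}(X_i^{(k)})\Big)-\log|\mathcal N|-O(n').$$
The set $\mathcal N$ is finite and does not depend on $m$. The law of large numbers and (4), applied to each fixed shape, complete the proof. ∎

## Appendix B: Converse in Theorem 6

Here $K=21$ and $T=2$, so $\lesssim$ hides an absolute constant times $1/N$, plus $o(1)$. Multiply $f,\nu$ and $h_i$ by 6, and write $\mathsf H$ for entropy given $Q$ in the same units. Say that one variable *determines* another if the corresponding conditional entropy is $\lesssim0$.

**Each pair fills a shape.** Start from any set of users in one class. For each other class $c$, add the first user of $B_c$ and then the first user of $A_c$. By (7), each addition raises $f$ by $\gtrsim1$. Hence a whole class has $f\lesssim2$.

Among any two pairs of a class, one is heard by the first user of the other. Therefore one pair has $f\approx1$, while two or three pairs of a class have $f\approx2$. The same additions give $f(\mathcal E)\approx6$. By subadditivity, $f(\mathcal P)\approx|\mathcal P|$ for every set of pairs $\mathcal P\subseteq\mathcal E$.

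Apply (9) to a pair $a$ and to each of its members. This gives $\nu(\Sigma_a)\approx1$ and $h_i(\Sigma_a)\approx0$ for $i\in a$. It also gives $h_i(I)\gtrsim1$ for the identity shape. By (6) with $\Sigma_0=I$,
$$h_i(\Sigma)\gtrsim\nu(\Sigma\vee\Sigma_a)-\nu(\Sigma)\qquad\text{for }i\in a\text{ and every }\Sigma. \tag{12}$$

For a nonempty set $\mathcal P$ of pairs, let $J_{\mathcal P}=\bigvee_{a\in\mathcal P}\Sigma_a$. We claim that, for $u\in\{1,2\}$,
$$f(\mathcal P)\approx\nu(J_{\mathcal P}),\qquad f(\mathcal P\cup u)\approx\nu(J_{\mathcal P})+h_u(J_{\mathcal P}). \tag{13}$$
The upper bounds follow by using $J_{\mathcal P}$ in (9). For the lower bounds, take the shape $\Sigma$ attaining (9) and join the $\Sigma_a$ to it one at a time. Joining does not increase $h_i$ beyond $o(1)$, so (12) shows that $\nu(\Sigma)$ plus the terms of the paired users is $\gtrsim\nu(\Sigma\vee J_{\mathcal P})$. This is $\gtrsim\nu(J_{\mathcal P})$. By (5), we also have $\nu(\Sigma\vee J_{\mathcal P})+h_u(\Sigma)\gtrsim\nu(J_{\mathcal P})+h_u(J_{\mathcal P})$, which proves (13).

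**Each block is occupied by one class.** Let $\delta(\Sigma)=\log_P\det\Sigma(b)$ for a uniformly random block $b$, so that $\nu=3\,\mathbb E\,\delta$. Fix a class and let $J$ be the join of its three shapes. For two of its pairs $a,a'$, the variable $\delta(\Sigma_a\vee\Sigma_{a'})$ is at most both $\delta(\Sigma_a)+\delta(\Sigma_{a'})$ and $\delta(J)+o(1)$. By (13), all three have mean $\approx\frac23$. Hence
$$\mathbb E\,|\delta(\Sigma_a)+\delta(\Sigma_{a'})-\delta(J)|\lesssim0.$$
This holds for all three choices of $\{a,a'\}$, so $\mathbb E\,|\delta(\Sigma_a)-\delta(\Sigma_{a'})|\lesssim0$.

Let $t_c$ be the largest of the three variables $\delta(\Sigma_a)$ in class $c$. Then $\mathbb E\,t_c\lesssim\frac13$, and each shape of that class is at most $P^{t_c}I$ in block $b$. Since $\nu(J_{\mathcal E})\approx6$, we have $\mathbb E\max_ct_c\gtrsim1$. The sum of the two smaller $t_c$ therefore has mean $\lesssim0$.

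Put $J_c=J_{\mathcal E\setminus\{A_c,B_c\}}$. For an index $c$ maximizing $t_c$, and any shape $\Sigma$,
$$\delta(\Sigma\vee J_c)\le\delta(\Sigma)+2\sum_{c'\ne c}t_{c'}.$$
For the other two indices, use $\delta\le2$. Taking means gives
$$\sum_c\nu(\Sigma\vee J_c)\lesssim\nu(\Sigma)+12. \tag{14}$$

**Users 1 and 2 fill the space.** Let $\alpha_c,\beta_c,\xi_c$ be the quantizations of $X_1$ by $J_{\mathcal P}$, where $\mathcal P$ is $\mathcal E$ with, respectively, $A_c$, $B_c$, or both $A_c$ and $B_{c+1}$ removed.

By (6) and (13), the quantizations for two intersecting sets $\mathcal P,\mathcal P'\subseteq\mathcal E$ together determine the one for $\mathcal P\cap\mathcal P'$. Thus $\alpha=(\alpha_1,\alpha_2,\alpha_3)$ determines the quantization for $\{B_1,B_2,B_3\}$. Applying (7) and (13) at receiver 1 gives $\mathsf H(\alpha)\gtrsim3$.

At the second receiver of $A_c$, the same two relations give
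$$1\lesssim\big(5+\mathsf H(\beta_{c+1})\big)-\big(4+\mathsf H(\xi_c)\big).$$
Since $\xi_c$ determines both $\alpha_c$ and $\beta_{c+1}$, it follows that $\beta_{c+1}$ determines $\alpha_c$. Now $[X_1]_{J_c}$ determines $\alpha_c$ and $\beta_c$, and hence also $\alpha_{c-1}$.

For any shape $\Sigma$, Han's inequality, (5) and (14) yield
$$2\,\mathsf H(\alpha\,|\,[X_1]_\Sigma)\le\sum_c\mathsf H(\alpha_{c-1},\alpha_c\,|\,[X_1]_\Sigma)\lesssim\sum_c\big(\nu(\Sigma\vee J_c)-4\big)\lesssim\nu(\Sigma).$$
Therefore $h_1(\Sigma)\gtrsim3-\nu(\Sigma)/2$. Exchanging $A$ and $B$ in this last part gives the same bound for $h_2$. By (9), $f(\{1,2\})\gtrsim6$. Applying (7) at receiver 0 gives $d_0\lesssim0$. ∎
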